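# MINIMAX r-STAGE STRATEGIES WITH m PRESCRIBED GROUP SIZES FOR THE MULTI-ARMED BANDIT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** At each learning stage of an elimination strategy, an alternative is applied either a prescribed number of times or not at all. We ask what is gained if $m$ such numbers are prescribed for each stage. For $K$ Bernoulli alternatives, $r\ge3$ stages and horizon $T$, the minimax risk is shown to be asymptotic to $cT^{\alpha}(\ln_m T)^{\delta}$. Here $\ln_m$ is the $m$-fold iterated logarithm, $\alpha=2^{r-1}/(2^r-1)$, $\delta=(2^{r-2}-1)/(2^r-1)$, and $c$ is found exactly. Thus the logarithm in the known bounds for elimination is unavoidable, and each further group size iterates it once more. The risk is $O(T^\alpha)$ if and only if $m\ge\ln^*T-O(1)$. For $m=1$ the result confirms the constant of Kolnogorov and Melnikova when $K=2$ and corrects it when $K\ge3$.

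**Keywords:** multi-armed bandit, batched bandit, minimax risk, group sizes, iterated logarithm, parallel processing

## 1. INTRODUCTION

Suppose that $T$ patients are to be treated with $K\ge2$ medicines, which we call alternatives. Alternative $\ell$ succeeds with an unknown probability $p_\ell$, independently for different patients, and the expected number of successes is to be maximized. This is the Bernoulli multi-armed bandit (Berry and Fristedt, 1985). Treatment takes time, so the patients are treated in parallel in $r$ stages, and results become known only when a stage ends.

Kolnogorov and Melnikova, referred to below as KM, studied an elimination procedure for this problem. At learning stage $i$ an alternative receives a group of a prescribed size $\tau_i$, unless it has already been rejected. They gave, with schemes of proofs, an asymptotic formula of order $T^\alpha(\ln T)^\delta$ for the best such procedure.

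Prescribed sizes are convenient because supplies can be prepared in advance. But a single size forces a doubtful alternative to be tested as heavily as a promising one. What is gained by also preparing a smaller group for doubtful alternatives? How many sizes are worth preparing?

An *$r$-stage strategy* chooses, at the start of stage $i$, the number $n_i(\ell)\ge0$ of applications of each alternative $\ell$. It may use all earlier results and a random seed, and the numbers $n_i(\ell)$ must add up to $T$. We call it an *$m$-level strategy* if

$$n_1(\ell)=\tau_1,\qquad n_i(\ell)\in\mathcal M_i\cup\{0\},\qquad 2\le i\le r-1,\quad 1\le \ell\le K,$$

where the integer $\tau_1$ and the lists $\mathcal M_i$, each of at most $m$ positive integers, are fixed in advance. The decision rules are arbitrary, an omitted alternative may return later, and the final stage is unrestricted.

The following procedure turns out to be asymptotically minimax in this class. Its parameters are $\tau_1$, sizes $\tau_{i,1}>\dots>\tau_{i,m}$ and thresholds $h_{i,1}<\dots<h_{i,m}$. It starts with $\mathcal I_1=\{1,\dots,K\}$ and $n_1(\ell)=\tau_1$.

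**Learning Stages:** At stage $i\le r-1$, apply each $\ell\in\mathcal I_i$ exactly $n_i(\ell)$ times, and let $\hat p_i(\ell)$ be its success frequency at this stage. Measure the evidence against $\ell$ by

$$Z_i(\ell)=\min\Big\{2\sum_{j\in\mathcal I_i}n_i(j)\big(\hat p_i(j)-u_j\big)^2:\ u\in\mathbb R^{\mathcal I_i},\ u_\ell=\max_j u_j\Big\}.\tag{1}$$

If $i\le r-2$, find the least $j$ with $Z_i(\ell)\le h_{i,j}$ and put $n_{i+1}(\ell)=\tau_{i+1,j}$. If there is no such $j$, reject $\ell$. The remaining alternatives form $\mathcal I_{i+1}$. The *leader*, the alternative with the greatest frequency (ties go to the smallest index), has $Z_i=0$ and always remains.

**Final Stage:** Give the leader of stage $r-1$ to all remaining patients.

Apart from KM, the closest work is on batched bandits, where $r$-stage strategies are studied for Gaussian or sub-Gaussian incomes. For $K=2$, Perchet et al. (2016) proved the upper bound $O(T^\alpha(\ln T)^\delta)$ for explore-then-commit policies and a lower bound of order $T^\alpha$. Gao et al. (2019) treated general $K$ by batched successive elimination and extended the lower bound to data-dependent stage lengths. Both papers leave a logarithmic gap. We show that this logarithm cannot be removed from their policies by tuning, and we find how it disappears as sizes are added.

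Stage sizes that are step functions of an interim statistic have been proposed for two-stage testing (Wan et al., 2015). Data-dependent stage sizes are also used in Bayesian designs (Hardwick and Stout, 2002). Iterated logarithms occur in best-arm identification (Agarwal et al., 2017), but there the logarithm of the number of arms is iterated once per round. Here the numbers of arms and stages are both fixed. Statistic (1) is a Gaussian form of the generalized likelihood ratio of Chernoff (1959); see Tirinzoni and Degenne (2022) for its use in elimination.

Section 2 states the results, Section 3 proves them, and Section 4 discusses their scope.

## 2. ASYMPTOTIC ESTIMATES OF THE RISK, GROUP SIZES AND THRESHOLDS

Fix $K\ge2$, $r\ge3$ and $0<W\le1/2$. As in KM, the parameter set is

$$\Theta=\{\theta=(p_1,\dots,p_K)\in[0,1]^K:\ |p_j-p_\ell|\le W\text{ for all }j,\ell\}.$$

Let $d_\ell=\max_jp_j-p_\ell$ be the *gap* of $\ell$, and put $N_i(\ell)=n_1(\ell)+\dots+n_i(\ell)$. The loss and the minimax risk are

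$$L_T(\pi,\theta)=\sum_\ell d_\ell\,\mathbf E_\theta N_r(\ell),\qquad R_T^{(m)}=\inf_{\pi\ m\text{-level}}\ \sup_\Theta L_T(\pi,\theta).$$

Write $\ln_1=\ln$ and $\ln_{j+1}=\ln\ln_j$, and put

$$\lambda=\lambda_1=\ln_mT,\qquad\lambda_{j+1}=e^{\lambda_j},\qquad\text{so that }\lambda_m=\ln T.$$

Unless stated otherwise, **limits are taken along any sequence of pairs $(T,m)$ with $\lambda\to\infty$**. Thus $m$ may be fixed or may grow with $T$.

Let $\zeta_1,\zeta_2,\dots$ be independent standard normal variables. The selection constants used by KM (compare Somerville, 1954) are

$$C_k=\sup\{\mathbf E v_J:\ v_1=0,\ v_2,\dots,v_k\ge0\},\qquad J=\arg\max_{j\le k}(\zeta_j-v_j).$$

In particular $C_1=0$. Put $\sigma_k=\sqrt{(k+1)/(2k)}$ and

$$F(x,y,z)=\max_{1\le k\le K}\big[(K-k)\max(x,\sigma_ky)+C_kz\big],$$

$$\Lambda_{K,r}=\min\big\{F(x,y,z):\ x,y,z>0,\ \ x^{2^{1-r}}y^{1-2^{2-r}}z=1\big\}.\tag{2}$$

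Since $F\ge\max(x,y,C_2z)$, the minimum is attained at some point $(x^*,y^*,z^*)$. Finally, for $1\le i\le r-2$ let

$$\omega_i=\frac{2^{r-i-1}-1}{2^r-1}\in\Big(0,\frac14\Big),\qquad b_i=\begin{cases}\omega_i,&m=1,\\ 1/4,&m\ge2,\end{cases}$$

and put

$$D=\frac T2\,W^{2^{1-r}}\prod_{i=1}^{r-2}(b_i\lambda)^{2^{i-r}}.$$

**Theorem 2.1.** The minimax risk of $m$-level strategies satisfies

$$R_T^{(m)}\sim\Lambda_{K,r}D^\alpha=\Lambda_{K,r}\Big(\frac12W^{2^{1-r}}\prod_{i=1}^{r-2}b_i^{2^{i-r}}\Big)^{\alpha}\,T^\alpha(\ln_mT)^\delta.\tag{3}$$

**Theorem 2.2.** Fix $0<\varepsilon<1$. Let $\pi_\varepsilon$ be the procedure of Section 1 with

$$\tau_1=\lfloor x^*D^\alpha/W\rfloor,\qquad \tau_{i+1}=\big\lfloor y^*D^\alpha\sqrt{\tau_i/(b_i\lambda)}\big\rfloor,$$

$$\tau_{i,1}=\tau_i,\qquad\tau_{i,j}=\big\lfloor\tau_i/\sqrt{\lambda_j}\big\rfloor\quad(2\le j\le m),\qquad h_{i,j}=(1+\varepsilon)b_i\lambda_j.$$

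Then $\sup_\Theta L_T(\pi_\varepsilon,\theta)\le(\sqrt{1+\varepsilon}+o(1))\Lambda_{K,r}D^\alpha$.

The order in (3) is forced by a much weaker restriction. Fix $B\ge1$. Call alternative $\ell$ *$(m,B)$-restricted* if $n_1(\ell)$ is non-random and, for each $2\le i\le r-1$, the positive values of $n_i(\ell)$ lie in at most $m$ prescribed intervals of the form $[s/B,s]$.

**Theorem 2.3.** There is $c=c(r,W,B)>0$ such that every $r$-stage strategy with at least one $(m,B)$-restricted alternative satisfies

$$\sup_\Theta L_T(\pi,\theta)\ge(c+o(1))\,T^\alpha(\ln_mT)^\delta.$$

The policies of Perchet et al. (2016) are one-level strategies, if everything after commitment is counted as the final stage. In the policy of Gao et al. (2019) a prescribed batch is shared equally among the survivors, so every alternative is $(1,2K)$-restricted. For Bernoulli incomes, therefore, no choice of static grids or rejection rules removes the factor $(\ln T)^\delta$ from either policy.

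Let $\ln^*T$ be the least $j$ with $\ln_jT\le1$.

**Corollary 2.4.** Let $m=m(T)$ be arbitrary. As $T\to\infty$, $R_T^{(m)}=O(T^\alpha)$ if and only if $m\ge\ln^*T-O(1)$.

**Proposition 2.5.** We have $\Lambda_{2,r}=C_2^\alpha$, and $\Lambda_{K,r}<(K-1)C_2^\alpha$ for every $K\ge3$. As $K\to\infty$, $\Lambda_{K,r}$ has the order $K^{1-\alpha}(\ln K)^{\alpha/2}$.

In our notation, formula (4) of KM gives the risk $(K-1)C_2^\alpha D^\alpha$, with $m=1$. For $K=2$ their value is thus correct, and it is optimal among all one-level strategies. For $K\ge3$ it is too large, even within their own class (Section 3.5).

For example, if $r=3$ then

$$R_T^{(1)}\sim\Lambda_{K,3}\Big(\frac{WT^4\ln T}{112}\Big)^{1/7},\qquad R_T^{(m)}\sim\Lambda_{K,3}\Big(\frac{WT^4\ln_mT}{64}\Big)^{1/7}\quad(m\ge2).$$

Table 1 uses the numerical values $C_2\approx0.240$, $C_3\approx0.372$ and $C_4\approx0.463$ from KM.

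*Table 1. Approximate constants for $r=3$*

| $K$ | $\Lambda_{K,3}$ | $(K-1)C_2^{4/7}$ |
|---|---|---|
| 2 | 0.44 | 0.44 |
| 3 | 0.84 | 0.89 |
| 4 | 1.15 | 1.33 |

The idea behind the iteration is as follows. An alternative with evidence up to $h$ against it can be given a group of size proportional to $h^{-1/2}$. Its next standard error is then proportional to $h^{1/4}$. The best alternative crosses a threshold $h_j$ with probability about $e^{-h_j}$. Such an error is harmless when $e^{-h_j}h_{j+1}^{1/4}$ is small, so consecutive thresholds can grow exponentially, but no faster. The last threshold causes rejection and must have the order $\ln T$. The first therefore has at least the order $\ln_mT$.

## 3. PROOFS

Below, $c$ and $C$ are positive constants independent of $T$, $m$ and $\theta$. The notation $\lambda^{O(1)}$ means a factor between $\lambda^{-C}$ and $\lambda^C$. Inequalities are asserted for sufficiently large $\lambda$. Note that $\lambda\le\ln T$.

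### 3.1 Auxiliary estimates

Put $\kappa=1/(2^r-1)$ and $t_i=T^{(2^r-2^{r-i})\kappa}$, so that $t_1=T^\alpha$ and $t_r=T$. Then

$$t_{i+1}=T^\alpha\sqrt{t_i}\ge T^\kappa t_i\quad(i\le r-1),\qquad \frac T{t_{i+1}}=T^{\omega_i},\quad\frac{t_{i+2}}{t_{i+1}}\ge T^{\omega_i/2}\quad(i\le r-2).\tag{4}$$

For any positive $\tau_1,\dots,\tau_{r-1}$ define

$$x=W\tau_1,\qquad y_i=\tau_{i+1}\sqrt{b_i\lambda/\tau_i},\qquad z=\frac{T}{2\sqrt{\tau_{r-1}}}.\tag{5}$$

The powers of each $\tau_i$ cancel in the identity

$$x^{2^{1-r}}\Big(\prod_{i=1}^{r-2}y_i^{2^{i+1-r}}\Big)z=D.\tag{6}$$

The exponents of the $y_i$ add up to $1-2^{2-r}$, and all the exponents add up to $1/\alpha$.

Call a sequence of parameters *central* if all its coordinates tend to $1/2$. Such parameters eventually lie in $\Theta$. The first lemma is a standard change of measure.

**Lemma 3.1.** Fix $0<\gamma<1$, and let $\theta,\theta'$ be central. Let $f\in[0,1]$ be a function of the seed and the results of the first $i$ stages. Suppose that $f=0$ unless $N_i(\ell)\le s$ for every $\ell$ with $p_\ell\ne p'_\ell$. Then

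$$(\mathbf E_\theta f)^{1/\gamma}\le\mathbf E_{\theta'}f\cdot\exp\Big\{\frac{2+o(1)}{1-\gamma}\,s\sum_\ell(p_\ell-p'_\ell)^2\Big\}.$$

The $o(1)$ depends only on $\gamma$ and the largest distance of a coordinate from $1/2$.

**Proof.** Generate in advance a sequence of results for each alternative. In the sequences whose law is changed, $f$ depends only on the first $\lfloor s\rfloor$ entries. Let $Q$ be the likelihood ratio of these entries, and let $a=1/(1-\gamma)$. Hölder's inequality gives

$$(\mathbf E_\theta f)^{1/\gamma}\le\mathbf E_{\theta'}f\,(\mathbf E_{\theta'}Q^a)^{1/(a-1)}.$$

By Taylor's formula, each entry contributes to $\mathbf E_{\theta'}Q^a$ the factor

$$p^a(p')^{1-a}+(1-p)^a(1-p')^{1-a}=1+(2+o(1))\,a(a-1)(p-p')^2.\qquad\blacksquare$$

**Lemma 3.2.** Let each of $k$ alternatives be applied $n$ times, where $n\to\infty$.

(i) Uniformly over $[0,1]^k$, the expected gap of the leader is at most $(C_k+o(1))/(2\sqrt n)$.

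(ii) For each $\varepsilon>0$ there are $v_1=0$ and $v_2,\dots,v_k\ge0$ with the following property. If the probabilities $1/2-v_j/(2\sqrt n)$ are assigned in uniformly random order, then for large $n$ every selection rule has expected gap at least $(1-\varepsilon)C_k/(2\sqrt n)$.

**Proof.** Letting $v_k\to\infty$ in the definition shows that $C_{k-1}\le C_k$.

For (i), take any sequence of parameters with alternative 1 best. Pass to a subsequence on which $p_1\to p$ and each $2\sqrt n\,d_j$ has a limit in $[0,\infty]$. By Hoeffding's inequality, $j$ leads with probability at most $e^{-nd_j^2}$. Alternatives with an infinite limit therefore contribute $o(n^{-1/2})$. Removing them can only increase the chance that any other alternative leads.

For the remaining alternatives, the errors $2\sqrt n(\hat p_j-p_j)$ converge jointly in law to $w\zeta_j$, where $w=2\sqrt{p(1-p)}\le1$. This is the central limit theorem if $w>0$ and Chebyshev's inequality if $w=0$. So the upper limit of $2\sqrt n$ times the expected gap is at most $wC_k$.

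For (ii), we use the classical optimality of the leader (Bahadur and Goodman, 1952). Suppose that $j$ has at least as many successes as $\ell$. An assignment with $p_j>p_\ell$ is then at least as likely as the assignment with these two values exchanged. Hence the leader has the greatest posterior mean and is a Bayes choice. By the central limit theorem its expected gap is $(\mathbf Ev_J+o(1))/(2\sqrt n)$. Choose $v$ nearly attaining $C_k$. ∎

### 3.2 Upper estimate of the risk

We prove Theorem 2.2. All estimates are uniform in $\theta\in\Theta$, and alternative 1 is taken to be best. By (4)–(6), the chosen parameters satisfy

$$\tau_i=t_i\lambda^{O(1)},\qquad x\sim x^*D^\alpha,\qquad y_i\sim y^*D^\alpha,\qquad z\sim z^*D^\alpha.$$

In particular, the learning stages use $o(T)$ patients. Every positive group size at stage $i$ lies between $\tau_i/(2\sqrt{\ln T})$ and $\tau_i$.

Put $\chi_i=2\sum_{j\in\mathcal I_i}n_i(j)(\hat p_i(j)-p_j)^2$. By Hoeffding's lemma, $X=2\sqrt n(\hat p-p)$ satisfies $\mathbf Ee^{tX}\le e^{t^2/2}$. Averaging over $t=\sqrt\gamma\,\zeta_1$ gives $\mathbf Ee^{\gamma X^2/2}\le(1-\gamma)^{-1/2}$. Hence

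$$\mathbf E(e^{\gamma\chi_i}\mid\text{earlier stages})\le(1-\gamma)^{-K/2},\qquad0<\gamma<1.\tag{7}$$

The quantity $\sqrt{Z_i(\ell)}$ is a distance in a weighted Euclidean norm. In (1), take for $u$ the true probabilities with $p_\ell$ raised to $p_1$. This gives

$$\sqrt{Z_i(\ell)}\le\sqrt{\chi_i}+d_\ell\sqrt{2\tau_i}.\tag{8}$$

Conversely, suppose that $\ell$ and $k$ other alternatives are each applied at least $\nu>0$ times at stage $i$, and that those $k$ have probabilities at least $p_\ell+d$, where $d\ge0$. The squared distance from the true probabilities to the constraint set in (1) is at least

$$\min_w2\nu\big[w^2+k(d-w)_+^2\big]=\nu d^2/\sigma_k^2.$$

By the triangle inequality,

$$d\sqrt\nu\le\sigma_k\big(\sqrt{Z_i(\ell)}+\sqrt{\chi_i}\big).\tag{9}$$

Let $G$ be the event that $\chi_i\le2\ln T$ for all $i\le r-1$. By (7), the loss outside $G$ is $o(1)$. Put $\rho_i=\ln T/\sqrt{\tau_i}$. An alternative used after stage $i$ has $Z_i(\ell)\le\ln T$. So (9) with $k=1$ shows that

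$$\text{on }G\cap\{1\in\mathcal I_i\},\text{ every alternative used after stage }i\text{ has }d_\ell\le\rho_i.\tag{10}$$

Call $\ell$ *$i$-close* if $d_\ell\le\tau_i^{-1/2}$, and call every alternative $0$-close. For an $i$-close $\ell$ and $1\le i\le r-2$, inequalities (7) and (8), with $\gamma$ near 1, give

$$\mathbf P\big(\ell\in\mathcal I_i,\ Z_i(\ell)>h_{i,j}\big)\le Ce^{-(1+\varepsilon/2)b_i\lambda_j}.\tag{11}$$

*Step 1: wrong rejections.* Say that stage $i\le r-2$ *fails* if it rejects an $i$-close alternative. By (11) with $j=m$, and since $b_i\ge\omega_i$, this has probability at most $CT^{-(1+\varepsilon/2)\omega_i}$. If $i$ is the first failing stage, then $1\in\mathcal I_i$, and on $G$ the later stages lose at most $T\rho_i$ by (10). By (4), the product of these two bounds is $o(T^\alpha)$.

Let $H_i$ be the event that no stage before $i$ fails. It is determined before stage $i$, and on it all $(i-1)$-close alternatives belong to $\mathcal I_i$. It remains to count the loss of each stage $i$ on $G\cap H_i$.

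*Step 2: wrong reductions of a group.* Let $\nu$ be the smallest group size at stage $i\le r-1$ within a fixed nonempty set of $(i-1)$-close alternatives. Then

$$\mathbf E\big[\sqrt{\tau_i/\nu}\,;\ H_i,\ \nu<\tau_i\big]\to0.\tag{12}$$

Indeed, the event is empty if $i=1$ or $m=1$. Otherwise (11), applied to stage $i-1$, bounds the expectation by

$$C\sum_{j=1}^{m-1}\lambda_{j+1}^{1/4}e^{-(1+\varepsilon/2)\lambda_j/4}=C\sum_{j=1}^{m-1}e^{-\varepsilon\lambda_j/8}.$$

This tends to zero uniformly in $m$, because $\lambda_j\ge\lambda+j-1$.

*Step 3: the learning stages.* Let $A$ be the set of $(r-2)$-close alternatives, and let $k=|A|\ge1$. Their total loss in the learning stages is at most $C\tau_{r-1}/\sqrt{\tau_{r-2}}=o(D^\alpha)$.

If $\ell\notin A$, then $d_\ell>\rho_{r-1}$. Let $i\in\{0,\dots,r-2\}$ be least with $d_\ell>\rho_{i+1}$. By (10), on $G\cap H_{i+1}$ alternative $\ell$ is not used after stage $i+1$. If $i=0$, its loss is at most $W\tau_1=x$.

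Suppose that $i\ge1$. Then $d_\ell\le\rho_i$, so $\ell$ is $(i-1)$-close, and its loss in stages $1,\dots,i$ is at most $C\sqrt T\ln T=o(D^\alpha)$. Let $\nu$ be the smallest group size in $A\cup\{\ell\}$ at stage $i$. The members of $A$ are $i$-close. Hence on $H_i$, inequality (9) with $d=(d_\ell-\tau_i^{-1/2})_+$ gives

$$d_\ell\sqrt\nu\le\sigma_k\sqrt{Z_i(\ell)}+\sqrt{\chi_i}+1.$$

The sizes and thresholds were chosen so that $n_{i+1}(\ell)\sqrt{Z_i(\ell)}\le\tau_{i+1}\sqrt{h_{i,1}}$. Using (7) and then (12), we obtain

$$\mathbf E[d_\ell n_{i+1}(\ell);H_i]\le\tau_{i+1}\big(\sigma_k\sqrt{h_{i,1}}+C\big)\mathbf E[\nu^{-1/2};H_i]\le(\sqrt{1+\varepsilon}+o(1))\,\sigma_ky_i.$$

*Step 4: the final stage.* On $G\cap H_{r-1}$ we have $A\subset\mathcal I_{r-1}$, and by (10) the selected alternative is the leader within $A$. Condition on the first $r-2$ stages, and let $\nu=\min_{\ell\in A}n_{r-1}(\ell)$.

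If $\nu=\tau_{r-1}$, Lemma 3.2(i) applies to that leader. In any case, Hoeffding's inequality bounds its expected gap by

$$\sum_{\ell\in A}d_\ell e^{-\nu d_\ell^2}\le K/\sqrt\nu.\tag{13}$$

By (12), the final stage therefore loses at most $(C_k+o(1))z$.

Adding the contributions, we get

$$L_T(\pi_\varepsilon,\theta)\le\sqrt{1+\varepsilon}\,\big[(K-k)\max(x^*,\sigma_ky^*)+C_kz^*\big]D^\alpha+o(D^\alpha).$$

The bracket is at most $\Lambda_{K,r}$. ∎

**Remark.** The same bound holds with non-random stage lengths, as required by Perchet et al. (2016). Fill learning stage $i+1$ up to $K\tau_{i+1}$ patients with the leader of stage $i$, and ignore the extra results. On $G\cap H_i$ this leader is $(i-1)$-close by (10). Applying (12) and (13) to the set of $(i-1)$-close alternatives bounds the extra loss by $C\tau_{i+1}/\sqrt{\tau_i}=o(D^\alpha)$. In the filled strategy every alternative is $(m,K)$-restricted.

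### 3.3 Necessary structure of the lists

Let $\ell$ be an $(m,B)$-restricted alternative. Write $n_i=n_i(\ell)$, $N_i=N_i(\ell)$, $\tau_1=n_1$ and $R=\sup_\Theta L_T(\pi,\theta)$. Since $\delta<1/4$, in proving the lower bounds we may pass to a subsequence on which

$$R\le T^\alpha\lambda^{1/4},\tag{14}$$

and on which either $m=1$ throughout or $m\ge2$ throughout. A parameter with $d_\ell=W$ shows that $R\ge W\tau_1$.

Call a central parameter *tied* if $p_\ell=\max_{j\ne\ell}p_j$. For fixed $0<\gamma<1$ and $s\to\infty$ we have

$$\mathbf P_\theta(N_i\le s,\ n_{i+1}\ge n)\le C(R\sqrt s/n)^\gamma\quad\text{if $\theta$ is central and }p_\ell\le\max_{j\ne\ell}p_j,\tag{15}$$

$$\mathbf P_\theta(N_{r-1}\le s)\le C(R\sqrt s/T)^\gamma\quad\text{if $\theta$ is tied}.\tag{16}$$

To prove (15), lower $p_\ell$ by $s^{-1/2}$. The event then has probability at most $R\sqrt s/n$ by Markov's inequality. Lemma 3.1 transfers this bound back to $\theta$, since $n_{i+1}$ is determined by the seed and the first $i$ stages.

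To prove (16), split the event according to whether $N_r\ge T/2$. Lower $p_\ell$ by $s^{-1/2}$ for the first part and raise it by $s^{-1/2}$ for the second. Each part then has probability at most $2R\sqrt s/T$, and Lemma 3.1 applies again.

**Lemma 3.3.** Assume (14), and let $1\le i\le r-1$. For $\theta$ as in (15),

$$\mathbf P_\theta(N_i>\lambda t_i)\le C\lambda^{-1/8}.\tag{17}$$

For tied $\theta$, $1\le u\le T^{\kappa/2}$ and $\eta=4^{-r}$,

$$\mathbf P_\theta(N_i\le t_i/u)\le C\lambda^{1/8}u^{-\eta}.\tag{18}$$

**Proof.** Use (15) and (16) with $\gamma=1/2$. We have $N_1\le R/W\le\lambda t_1$. So if $N_i>\lambda t_i$, then for some $j<i$ we have $N_j\le\lambda t_j$ and $n_{j+1}\ge\lambda t_{j+1}/2$. Now (4), (14) and (15) give (17).

For (18), put $u_j=u^{4^{i-j}}$ for $i\le j\le r-1$. If $N_i\le t_i/u$, then either $N_{r-1}\le t_{r-1}/u_{r-1}$, or for some $i\le j\le r-2$

$$N_j\le t_j/u_j,\qquad n_{j+1}\ge t_{j+1}/(2u_{j+1}).$$

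By (15) and (16), each of these events has probability at most $C\lambda^{1/8}u_{r-1}^{-1/8}$. Finally, $u_{r-1}^{1/8}\ge u^\eta$. ∎

The next lemma is the main step. It shows that all but one of the $m$ intervals must be spent on small groups.

**Lemma 3.4.** Assume (14). Then $\tau_1=t_1\lambda^{O(1)}$. For $2\le i\le r-1$, one of the prescribed intervals of stage $i$ is $[\tau_i/B,\tau_i]$ with $\tau_i=t_i\lambda^{O(1)}$. All points of the other intervals are at most $B\lambda^2e^{-\lambda/2}t_i$.

**Proof.** Let $\theta^0=(1/2,\dots,1/2)$. By Lemma 3.3, with $\theta^0$-probability tending to one,

$$t_i\lambda^{-1/\eta}\le N_i\le\lambda t_i\qquad(1\le i\le r-1).$$

Since $t_i\ge T^\kappa t_{i-1}$, on this event $n_i=t_i\lambda^{O(1)}$. This proves the assertions about $\tau_i$ and finishes the case $m=1$.

Now let $2\le i\le r-1$ and $2\le j\le m$. Starting from $\theta^0$, lower $p_\ell$ by $d=\lambda^{-1}\sqrt{\lambda_j/t_{i-1}}$, which tends to zero uniformly in $j$. Under the new parameter,

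$$\mathbf En_i\le R/d\le\lambda^{5/4}\lambda_j^{-1/2}t_i.$$

By (17) and Markov's inequality, the event

$$U_j=\{N_{i-1}\le\lambda t_{i-1},\ \ n_i\le\lambda^2\lambda_j^{-1/2}t_i\}$$

has probability at least $1/2$ under this parameter. Lemma 3.1 with $\gamma=1/2$ yields

$$\mathbf P_{\theta^0}(U_j)\ge\tfrac14e^{-5\lambda_j/\lambda}.$$

Take $u=\exp(\lambda_j/\sqrt\lambda)$, which is at most $T^{\kappa/2}$. Since $\lambda_j\ge e^\lambda$, inequality (18) gives, uniformly in $j$,

$$\mathbf P_{\theta^0}(N_i\le t_i/u)\le C\lambda^{1/8}e^{-\eta\lambda_j/\sqrt\lambda}<\mathbf P_{\theta^0}(U_j).$$

So some outcome in $U_j$ has $N_i>t_i/u$. For this outcome $N_{i-1}\le\lambda t_{i-1}\le t_i/(2u)$, and hence $n_i\ge t_i/(2u)$. As $\ln\lambda_j=\lambda_{j-1}$, the variable $n_i$ has a positive value $n^{(j)}$ with

$$\tfrac12\lambda_{j-1}-2\ln\lambda\le\ln\frac{t_i}{n^{(j)}}\le\frac{\lambda_j}{\sqrt\lambda}+1.\tag{19}$$

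The ranges (19) for $j=2,\dots,m$ are separated from one another, and from $\ln(t_i/\tau_i)=O(\ln\lambda)$, by distances that tend to infinity uniformly. A prescribed interval has logarithmic length $\ln B$. Therefore $\tau_i,n^{(2)},\dots,n^{(m)}$ lie in $m$ different intervals, and these are all the intervals of stage $i$. By (19), each $n^{(j)}$ is at most $\lambda^2e^{-\lambda/2}t_i$. ∎

From now on $\tau_i$ denotes the number given by Lemma 3.4, and $x,y_i,z$ are defined by (5). The lemma implies the non-random bound

$$N_i\le S_i:=\tau_1+\dots+\tau_i\sim\tau_i\qquad(i\le r-1).$$

For $1\le i\le r-2$ let $E_i=\{n_{i+1}<\tau_{i+1}/B\}$.

**Lemma 3.5.** Assume (14), and let $\theta$ be tied. If $m\ge2$, then $\mathbf P_\theta(E_i)\le e^{-\lambda/4+o(\lambda)}$. For every $m$, $\mathbf P_\theta(E_i)\le e^{-c_0\lambda}$ with some $c_0=c_0(r)>0$.

**Proof.** Let $m\ge2$, so that $e^\lambda\le\ln T$. Put $s_j=2B\lambda^2e^{-\lambda/2}t_j$. By (4), $S_{j-1}\le s_j/2$. Lemma 3.4 therefore shows that $n_j<\tau_j/B$ implies $N_j\le s_j$.

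On $E_i$ it follows that either $N_{r-1}\le s_{r-1}$, or for some $i<j\le r-2$ we have $N_j\le s_j$ and $n_{j+1}\ge\tau_{j+1}/B$. By (15) and (16), each of these events has probability at most $C(\lambda^{O(1)}e^{-\lambda/4})^\gamma$. Here $\gamma<1$ is arbitrary, which proves the first assertion.

If $m=1$, then on $E_i$ we have $N_{i+1}\le S_i\le t_{i+1}T^{-\kappa/2}$. Apply (18) and recall that $\lambda=\ln T$. ∎

### 3.4 Lower estimates of the risk

**Proof of Theorem 2.3.** Starting from $\theta^0$, lower $p_\ell$ by $\sqrt{c_0\lambda/(5\tau_i)}$. By Lemma 3.5 and Lemma 3.1 with $\gamma=1/2$ and $s=S_i$, the probability of $E_i$ still tends to zero. Hence $R\ge cy_i$ for every $i\le r-2$. We also have $R\ge x$, and (16) with $s=S_{r-1}$ gives $R\ge cz$. Substitution in (6) yields $R^{1/\alpha}\ge cD$. ∎

For the exact constant, consider an $m$-level strategy satisfying (14). Every alternative is $(m,1)$-restricted. By Lemma 3.4, $\tau_i=\max\mathcal M_i$ for $i\ge2$, so the numbers $\tau_i$ and $S_i$ are the same for all alternatives.

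**Lemma 3.6.** Fix $0<\varepsilon<1$, $1\le k<K$ and $1\le i\le r-2$, and put

$$d=(1-\varepsilon)\sigma_k\sqrt{b_i\lambda/\tau_i}.$$

Let $p_j=1/2+O(\tau_{r-1}^{-1/2})$ for $j\le k$, and $p_j=1/2-d$ for $j>k$. Then $\mathbf P_\theta(n_{i+1}(\ell)=\tau_{i+1})\to1$ for every $\ell>k$.

**Proof.** Fix $\ell>k$. We must show that $\mathbf P_\theta(E_i)\to0$. Form $\theta'$ by replacing $p_1,\dots,p_k$ and $p_\ell$ with $1/2-d/(k+1)$. This parameter is tied. Since $\tau_{r-1}^{-1/2}=o(d)$,

$$2S_i\sum_{j=1}^K(p_j-p'_j)^2\sim(1-\varepsilon)^2b_i\lambda,\qquad 2S_i\sum_{j=1}^k(p_j-p'_j)^2\sim\frac{(1-\varepsilon)^2b_i\lambda}{k+1}.\tag{20}$$

We use Lemma 3.1 with $\gamma=\varepsilon$ and $s=S_i$. If $m\ge2$, Lemma 3.5 gives

$$\mathbf P_\theta(E_i)^{1/\varepsilon}\le\exp\{-\lambda/4+(1-\varepsilon)\lambda/4+o(\lambda)\}\to0.$$

If $m=1$, then $E_i=\{n_{i+1}=0\}$, and we must allow for a later return of $\ell$. Split $E_i$ into

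$$E^+=\{n_{i+1}=\dots=n_{r-1}=0,\ n_r<T/2\},\qquad E^-=E_i\setminus E^+.$$

Let $f^\pm$ be the conditional probability of $E^\pm$, given the seed and the first $i$ stages, when later results follow $\theta'$. Then $f^++f^-$ is the indicator of $E_i$. Which of $E^+$ and $E^-$ occurs is decided before any new result of $\ell$ is seen. So the functions $f^\pm$ do not change if the $\ell$-th coordinate of $\theta'$ is altered.

Let $\theta^-$ be $\theta'$ with its $\ell$-th coordinate returned to $1/2-d$. The gap of $\ell$ is then at least $d/2$, and on $E^-$ this alternative is used at least $t_{i+2}\lambda^{-C}$ times. By (4) and (14),

$$\mathbf E_{\theta^-}f^-=\mathbf P_{\theta^-}(E^-)\le\lambda^{O(1)}t_{i+1}/t_{i+2}\le T^{-\omega_i/2+o(1)}.$$

The parameters $\theta$ and $\theta^-$ differ only in the first $k$ coordinates. By (20), the exponential factor in Lemma 3.1 is at most $T^{(1-\varepsilon)\omega_i/2+o(1)}$. Hence $\mathbf E_\theta f^-\to0$.

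Let $\theta^+$ be $\theta'$ with its $\ell$-th coordinate raised by $\tau_i^{-1/2}=o(d)$. All other alternatives then have gaps at least $\tau_i^{-1/2}$, and on $E^+$ they are used at least $T/3$ times in total. Thus

$$\mathbf E_{\theta^+}f^+=\mathbf P_{\theta^+}(E^+)\le3R\sqrt{\tau_i}/T\le T^{-\omega_i+o(1)}.$$

By (20), the exponential factor is now $T^{(1-\varepsilon)\omega_i+o(1)}$. Hence $\mathbf E_\theta f^+\to0$ as well. ∎

**Proof of Theorem 2.1.** The upper bound follows from Theorem 2.2, since $\varepsilon$ is arbitrary.

For the lower bound, fix $1\le k\le K$ and $0<\varepsilon<1$. Give the first $k$ alternatives the random probabilities of Lemma 3.2(ii), with $n=S_{r-1}$. Give the others the probability $1/2-d$, where $d$ is either $W$ or one of the gaps in Lemma 3.6. All these parameters eventually lie in $\Theta$.

If $d=W$, the first stage loses at least $(K-k)x$. In the other case, by Lemma 3.6, stage $i+1$ loses at least $(1-\varepsilon-o(1))(K-k)\sigma_ky_i$.

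The final stage contains at least $T-KS_{r-1}\sim T$ patients. The alternative given to a uniformly chosen one of them defines a selection rule. This rule can be simulated from $S_{r-1}$ results of each of the first $k$ alternatives, because the other probabilities are known. Selecting an alternative $\ell>k$ is worse than selecting any of the first $k$, because $d\sqrt{S_{r-1}}\to\infty$. By Lemma 3.2(ii), the average loss of the final stage is at least $(1-\varepsilon-o(1))C_kz$.

These losses occur in different stages under the same prior, so they add. Maximizing over $k$ and $d$ gives

$$R\ge(1-\varepsilon-o(1))\,F\big(x,\max_iy_i,z\big).$$

By (6), $x^{2^{1-r}}(\max_iy_i)^{1-2^{2-r}}z\ge D$. Since $F$ is homogeneous of degree one, (2) gives $F(x,\max_iy_i,z)\ge\Lambda_{K,r}D^\alpha$. Let $\varepsilon\to0$. ∎

### 3.5 The number of levels and the constant

**Proof of Corollary 2.4.** Theorem 2.1 holds along every sequence with $\lambda\to\infty$. So there is $\lambda_*>1$ such that the two sides of (3) differ by at most a factor of two whenever $\ln_mT\ge\lambda_*$.

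For large $T$, let $m_0$ be the largest $m$ with $\ln_mT\ge\lambda_*$. Then $\ln_{m_0}T<e^{\lambda_*}$, and so $R_T^{(m)}\le R_T^{(m_0)}=O(T^\alpha)$ for all $m\ge m_0$. If $\ln^*T-O(1)\le m<m_0$, then $\ln_mT$ is bounded and at least $\lambda_*$, and again $R_T^{(m)}=O(T^\alpha)$.

Conversely, if $\ln^*T-m\to\infty$ along a subsequence, then $\ln_mT\to\infty$ along it, and (3) gives $R_T^{(m)}/T^\alpha\to\infty$. ∎

**Proof of Proposition 2.5.** For $K=2$ we have $F=\max(x,y,C_2z)$. The minimum in (2) is attained at $x=y=C_2z=C_2^\alpha$.

Let $\Phi$ be the standard normal distribution function. For $k\ge3$,

$$\mathbf Ev_J\le\sum_{j=2}^kv_j\Phi(-v_j/\sqrt2)\le(k-1)C_2,$$

as observed by KM. If $C_k=(k-1)C_2$, a maximizing sequence would have a limit point with all of $v_2,\dots,v_k$ in $(0,\infty)$. At such a point the first inequality is strict. Hence $C_k<(k-1)C_2$.

Now let $K\ge3$ and $\mu=1-2^{1-r}<1$. The point

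$$x=y=C_2^\alpha(1-t),\qquad z=C_2^{\alpha-1}(1-t)^{-\mu}\tag{21}$$

is feasible in (2) for $0\le t<1$. At this point the $k$-th term of $F$, divided by $C_2^\alpha$, equals

$$(K-k)(1-t)+(C_k/C_2)(1-t)^{-\mu}.$$

At $t=0$ this is less than $K-1$ for $k\ge3$. For $k=1$ and $k=2$ it equals $K-1$, and its derivatives are $-(K-1)$ and $\mu-(K-2)$. Both are negative, so $F<(K-1)C_2^\alpha$ for small $t>0$.

Finally, $v_J\le\zeta_J-\zeta_1$ gives $C_k\le\sqrt{2\ln k}$. The choice $v_2=\dots=v_k=\sqrt{\ln k}$ gives $C_k\ge(1-o(1))\sqrt{\ln k}$ as $k\to\infty$. Using the terms $k=1$ and $k=K$ for the lower bound, we see that $F$ is within constant factors of $K\max(x,y)+z\sqrt{\ln K}$. The constrained minimum of this expression has the order $K^{1-\alpha}(\ln K)^{\alpha/2}$. ∎

The improvement (21) is also available in the class of KM. Their rule corresponds to $m=1$ and $Z_i(\ell)=\tau_i(\max_j\hat p_i(j)-\hat p_i(\ell))^2$. This statistic satisfies (8), and it satisfies (9) with 1 in place of $\sigma_k$. With this replacement, Section 3.2 applies to their rule at any feasible point of (2). The replacement does not change $F$ when $x=y$. So for $K\ge3$ their own procedure, tuned by (21) with small $t$ and $\varepsilon$, has a risk constant strictly below the one in their formula (4). Equalizing the losses of the stages is optimal only for two alternatives.

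## 4. CONCLUSION

For a fixed number of stages, the logarithm in the risk of elimination comes from having only one positive group size per stage. A second size replaces $\ln T$ with $\ln\ln T$, a third replaces it with $\ln\ln\ln T$, and about $\ln^*T$ sizes remove it. No additional stage is needed. The optimal procedure uses only the results of the latest stage and never restores a rejected alternative. The lower bound shows that neither pooling the stages nor restoring alternatives can improve the leading term.

The results are asymptotic, with $K$ and $r$ fixed. Iterated logarithms grow very slowly, so for $m\ge2$ formula (3) should not be used as a numerical approximation at practical horizons. The exact constant also assumes, as in KM, that the first stage is non-random and equally divided. Theorem 2.3 shows that an unequal division does not improve the order. Randomized first-stage sizes are not treated here.

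## REFERENCES

Agarwal, A., S. Agarwal, S. Assadi and S. Khanna (2017). Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *Proc. Mach. Learn. Res.* **65**, 39–75.

Bahadur, R.R. and L.A. Goodman (1952). Impartial decision rules and sufficient statistics. *Ann. Math. Stat.* **23**, 553–562.

Berry, D.A. and B. Fristedt (1985). *Bandit Problems: Sequential Allocation of Experiments.* Chapman and Hall. London.

Chernoff, H. (1959). Sequential design of experiments. *Ann. Math. Stat.* **30**, 755–770.

Gao, Z., Y. Han, Z. Ren and Z. Zhou (2019). Batched multi-armed bandits problem. *Advances in Neural Information Processing Systems* **32**. arXiv:1904.01763.

Hardwick, J. and Q.F. Stout (2002). Optimal few-stage designs. *J. Stat. Plann. Inference* **104**, 121–145.

Kolnogorov, A.V. and S.V. Melnikova. *Minimax r-stage strategy for the multi-armed bandit problem.* Novgorod State University. (Cited as KM.)

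Perchet, V., P. Rigollet, S. Chassang and E. Snowberg (2016). Batched bandit problems. *Ann. Stat.* **44**, 660–681.

Somerville, P.N. (1954). Some problems of optimum sampling. *Biometrika* **41**, 420–429.

Tirinzoni, A. and R. Degenne (2022). On elimination strategies for bandit fixed-confidence identification. arXiv:2205.10936.

Wan, H., S. Ellenberg and K. Anderson (2015). Stepwise two-stage sample size adaptation. *Stat. Med.* **34**, 27–38.
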